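\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tg}{\texttt{textGrain}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
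\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks
\title{How much entropy must \tg\ spend to be detected?\\
The boundary for every budget and every number of columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \tg\ watermark spends a prescribed fraction $\beta$ of a language model's sampling entropy on a transport plan with $m$ columns. Bhattacharyya and Bonnerjee located its detection boundary under human edits for fixed $m$, and for growing $m$ when the budget is very weak or very strong. We determine it for all budgets and all $m$. First, for token uncertainty $\Delta\le1/4$ and a fixed number of blocks, we give an explicit function $\cI(\Delta,\beta,m)$ such that the minimax error from $n$ tokens, of which a fraction $\varepsilon$ survive editing, lies between $\frac12e^{-Cn\varepsilon^2\cI}$ and $2e^{-cn\varepsilon^2\cI}$. The constants do not depend on $n,\varepsilon,\Delta,\beta,m$ or the vocabulary, and the lower bound covers detectors that read the whole keyed table. Second, the formula exhibits a new phase. For $\beta=c/\log(1/\Delta)$, a growing number of columns helps if and only if $c\ge1-\log(\pi/2)$, and beyond this value the boundary moves continuously from the weak-budget one to the strong-budget one. Third, the sum statistic of the \tg\ report ceases to be optimal at the same value. A different sum statistic, with a single fixed score, attains all these boundaries up to logarithmic factors.
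\end{abstract}

\section{Introduction}\label{sec:intro}

A watermark makes the tokens of a language model depend on keyed pseudorandom variables, so that a holder of the key can recognize the text \citep{kirchenbauer,aaronson}. In \tg\ \citep{textgrain}, the provider decides how much sampling entropy this dependence may consume. \citet{bb} studied what the choice means for detection after human edits. Their main theorem gives the minimax boundary when the transport plan has a fixed number of columns. When that number grows, they treat a very weak and a very strong budget, and the two answers differ by a power of the text length. This paper covers all budgets with one formula, which shows the following.
\begin{itemize}
\item There is a critical budget, $1-\log(\pi/2)\approx0.548$ nats per unit of probability outside the most likely token. Below it, extra columns gain at most a constant factor.
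\item Above it, there is a continuum of new detection boundaries, all of which the report's sum test misses.
\item The unselected entries of the keyed table never move the minimax boundary.
\end{itemize}

We first recall the scheme. Let $\mathcal W$ be a finite vocabulary with at least two tokens, and fix $B\ge2$. For a next-token distribution (NTP) $P$, write $H(P)$ for its entropy and $\Delta(P)=1-\max_wP_w$. The key supplies a partition $g:\mathcal W\to[B]$, a $B\times m$ table $Z$ of independent standard Gumbel variables, and a uniform column $J\in[m]$. Let $P^{\blk}_b=\sum_{g(w)=b}P_w$. Among couplings $\bm\pi$ of $P^{\blk}$ and $\mathrm{Unif}[m]$, \tg\ solves
\begin{equation}\label{eq:ot}
\text{maximize }\sum_{b,j}\bm\pi(b,j)Z_{bj}
\quad\text{subject to}\quad
\KL(\bm\pi\,\|\,P^{\blk}\otimes\mathrm{Unif}[m])\le\beta H(P).
\end{equation}
(Standardizing $Z$ does not change the solution.) It then draws the token $W$ from
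\[
Q(w\mid g,Z,J)=m\,\bm\pi(g(w),J)\,P_w/P^{\blk}_{g(w)}.
\]
The pivot is $Y=F_G(Z_{g(W),J})$, where $F_G$ is the Gumbel distribution function, and the report's detector thresholds
\[
T_n^{\tg}=\sum_{t=1}^nh_\circ(Y_t),\qquad h_\circ(y)=-\log(1-y).
\]
Following \citet{li2026robust} and \citet{bb}, each position keeps its watermark with probability $\varepsilon$. Three questions remain after the latter paper.
\begin{itemize}
\item Where is the boundary between the weak and the strong budget, and what is the information per token up to constants?
\item Can a detector gain by using the tokens, partitions and full tables in addition to the pivots?
\item At which budget does $T_n^{\tg}$ lose its optimality, and must one then give up sums?
\end{itemize}
The answers involve the increasing bijection $K:(0,1)\to(0,\infty)$ and the constant
\begin{equation}\label{eq:K}
K(\lambda)=1-\pi\lambda\cot(\pi\lambda)-\log\frac{\pi\lambda}{\sin(\pi\lambda)},
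\qquad k_c=K(1/2)=1-\log(\pi/2).
\end{equation}

\begin{infthm}
Let $\varepsilon\asymp n^{-p}$, $\Delta\asymp n^{-q}$, $m\asymp n^s$ with $q,s>0$, and let $\beta=c/\log(1/\Delta)$.
\begin{itemize}
\item[(i)] The minimax detection boundary over all detectors is
\[
2p+2q-\Bigl(2-\frac1{K^{-1}(c)}\Bigr)_+\min(s,q)=1.
\]
\item[(ii)] $T_n^{\tg}$ is consistent whenever detection is possible if $c<k_c$, but not if $c\ge k_c$.
\end{itemize}
\end{infthm}

For $c\le k_c$ the line in (i) is $p+q=1/2$. As $c\to\infty$ it tends to $2p+2q-\min(s,q)=1$. These are the fixed-column and strong-budget boundaries of \citet{bb}.

\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{One rate for all parameters.} Theorem~\ref{thm:main} bounds the minimax error on both sides, in finite samples and uniformly in $(\Delta,\beta,m)$. For $\Delta\le1/4$ it extends the minimax-risk statements of \citet[Theorems 2.4 and 2.8]{bb}, and it removes the factor $n^{o(1)}$ from their strong-budget information. Table~\ref{tab} lists its special cases.
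\item \textbf{Limits for all detectors.} The lower bound allows any function of the text and the keyed variables. The matching test uses only the pivots.
\item \textbf{The exact range of optimality of the report's statistic.} Theorem~\ref{thm:sum} shows that it ends at $k_c$. Theorem~\ref{thm:star} gives a fixed score whose sum is optimal in every regime up to logarithmic factors.
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{\small Order of the information per token, divided by $\Delta^2$. Here $k\asymp\beta\log(1/\Delta)$ is the budget per unit of rare mass, defined in \eqref{eq:params}, and $M=\min(m,1/\Delta)$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Regime & This paper & \citet{bb}\\
\midrule
$m$ fixed & $\min(k,1)$ & same, for pivot tests\\
$k\le\text{const}<k_c$ & $k$ & $k\to0$, with a growth condition on $m$\\
$k=k_c$ & $\log M$ & not covered\\
$k>k_c$ fixed & $\min(m/\log^2M,\,1/\Delta)^{2-1/K^{-1}(k)}$ & not covered\\
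$k\gtrsim\log M$ & $M/\{1+(\log M-k)_+\}$ & $Mn^{o(1)}$ for $\beta\gtrsim1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}\label{ex}
Example 1 of \citet{bb} has two blocks of masses $(1-\Delta,\Delta)$, with $\Delta=n^{-2/3}$, $\varepsilon=1$, $m=2$, and budget $c\Delta$ for some $c<\log2$. There, the pivots of \tg\ are asymptotically uninformative, while another scheme with the same entropy loss is detectable. Adding columns does not repair this. Since $\log2<K(3/5)$, Proposition~\ref{prop:var} and \eqref{eq:twoblockchi} bound the $\chi^2$-divergence of a pivot by $O(\Delta^{5/3})$ for every $m$, and $n\Delta^{5/3}\to0$.
\end{example}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\HH(x)=-x\log x-(1-x)\log(1-x)$. For a density $f$ on $(0,1)$, $\chi^2(f)=\int_0^1(f-1)^2$. Unless other fixed quantities are mentioned, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $B$ and on the number $\vartheta$ in Assumption~\ref{ass:part}. Unnumbered constants $c,C$ in the proofs may change from line to line.

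\section{Detection boundary for \tg}\label{sec:boundary}

\subsection{Preliminaries: the model and the detectors}
Let $\zeta_t=(g_t,Z_t,J_t)$ be the keyed variables at position $t$, and let $\cF_t$ contain the history through that position. We adopt the model of \citet{bb}.

\begin{assumption}\label{ass:key}
The variables $g_t,Z_t,J_t$ are independent of one another and of $\cF_{t-1}$, and their laws do not depend on $t$. The NTP $P_t$ and the fraction $\beta_t\in[0,1]$ are $\cF_{t-1}$-measurable.
\end{assumption}

\begin{assumption}\label{ass:part}
For some $\vartheta>0$, $\Pp\{g_t(w)\ne g_t(v)\}\ge\vartheta$ for all distinct tokens $w,v$.
\end{assumption}

The upper bounds on the risk are proved conditionally on $\cF_{t-1}$. They therefore also allow the partition law to depend on the past, if Assumption~\ref{ass:part} holds conditionally.

\begin{definition}[Hypotheses and minimax risks]\label{def:class}
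Fix $\Delta\in(0,1/4]$ and $\beta,\varepsilon\in(0,1]$. The null class $\cH_0$ consists of all laws under which $W_t$ is independent of $\zeta_t$ given $\cF_{t-1}$. The class $\cH_1$ consists of all laws under which $W_t$, given $(\cF_{t-1},\zeta_t)$, has distribution $(1-\varepsilon)P_t^0+\varepsilon Q_t(\cdot\mid\zeta_t)$. Here $P_t^0$ is any $\cF_{t-1}$-measurable distribution, $Q_t$ is built from $(P_t,\beta_t)$, and
\begin{equation}\label{eq:class}
\Delta\le\Delta(P_t)\le2\Delta,\qquad\beta_t\ge\beta.
\end{equation}
Set
\[
R_n=\inf_\phi\Bigl\{\sup_{\cH_0}\E\phi+\sup_{\cH_1}\E(1-\phi)\Bigr\},
\]
where $\phi$ ranges over all randomized tests based on $(W_t,\zeta_t)_{t\le n}$. Let $R_n^Y\ge R_n$ be the same infimum over tests based on $(Y_t)_{t\le n}$.
\end{definition}

Under $\cH_0$ the pivots are independent and uniform. Under $\cH_1$ the conditional density of $Y_t$ is $1-\varepsilon+\varepsilon f_{P_t,\beta_t}$, where $f_{P,\beta}$ is the density of a watermarked pivot averaged over the partition. Our lower bounds use only $\Delta(P_t)=\Delta$ and $\beta_t=\beta$. So the results also hold for the smaller classes in Definitions 2.1 and 2.7 of \citet{bb}.

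\subsection{Theoretical guarantees: detectability}
Put
\begin{equation}\label{eq:params}
k=\frac{\beta\HH(\Delta)}{\Delta},\qquad\lambda=K^{-1}(k),\qquad M=\min(m,1/\Delta),\qquad L=\log M,
\end{equation}
and
\[
M_*=\min\Bigl\{m\min\Bigl(1,\frac{1+k}{L}\Bigr)^2,\ \frac1\Delta\Bigr\},
\qquad\Phi(x)=1+\int_1^xu^{1-1/\lambda}\dd u.
\]
The information per token is
\begin{equation}\label{eq:I}
\cI=\cI(\Delta,\beta,m)=\frac{\Delta^2\min(k,1)\,\Phi(M_*)}{1+\min\{k,(L-k)_+\}}.
\end{equation}

\begin{theorem}[Token-level information]\label{thm:token}
Grant Assumptions~\ref{ass:key} and~\ref{ass:part}. For all $m\ge2$, $\Delta\in(0,1/4]$ and $\beta\in(0,1]$,
\[
\inf\bigl\{\chi^2(f_{P,\beta'}):\ \Delta\le\Delta(P)\le2\Delta,\ \beta\le\beta'\le1\bigr\}\asymp\cI.
\]
\end{theorem}

\begin{theorem}[Detection boundary]\label{thm:main}
Grant Assumptions~\ref{ass:key} and~\ref{ass:part}. There are $c,C>0$, depending only on $B$ and $\vartheta$, such that for all $n\ge1$, $m\ge2$, $\Delta\in(0,1/4]$ and $\beta,\varepsilon\in(0,1]$,
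\[
\max\Bigl\{\tfrac12e^{-Cn\varepsilon^2\cI},\ 1-\sqrt{Cn\varepsilon^2\cI}\Bigr\}\le R_n\le R_n^Y\le2e^{-cn\varepsilon^2\cI}.
\]
Hence, along any sequence of parameters, each risk tends to $0$ if and only if $n\varepsilon^2\cI\to\infty$, and both tend to $1$ if $n\varepsilon^2\cI\to0$.
\end{theorem}

In particular, total error $\eta\le1/4$ requires, and is achieved with, a text length of order $\log(1/\eta)/(\varepsilon^2\cI)$. For fixed $m$ we have $\cI\asymp_m\Delta\min\{\Delta,\beta\HH(\Delta)\}$, which is the rate in the main theorem of \citet{bb}.

\begin{remark}[Where the formula comes from]
The following heuristic guides the proofs. Take two blocks of masses $(1-\Delta,\Delta)$. The plan gives column $j$ a share of the rare block roughly proportional to $e^{\lambda D_j}$, where $D_j=Z_{2j}-Z_{1j}$ is logistic. This costs $\Delta K(\lambda)$ nats, which determines $\lambda$. The weights have tail index $1/\lambda$, so their variance is finite only when $\lambda<1/2$.

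For larger $\lambda$ the variance is set by two cutoffs. One is $1/\Delta$, at which the rare block fills a column. The other is of order $m/L^2$ for fixed $k$. A column carrying a share $w$ of the rare block uses about $wL$ of the normalized budget. This lowers $\lambda$ by an amount of the same order, which makes such a column less likely by a factor $e^{-cwL^2}$.
\end{remark}

\subsection{Detection boundary with growing columns}

\begin{corollary}[Phase diagram]\label{cor:phase}
Let $\varepsilon\asymp n^{-p}$, $\Delta\asymp n^{-q}$ and $m\asymp n^s$, with $p\ge0$ and $q,s>0$. Put $\sigma=\min(s,q)$. Constants may depend on the fixed quantities named here.
\begin{itemize}
\item[(a)] If $\beta\asymp n^{-r}$ with $r>0$, then $\cI\asymp n^{-2q-r}\log n$.
\item[(b)] If $\beta=c/\log(1/\Delta)$ and $\gamma=2-1/K^{-1}(c)$, then
\[
\cI\asymp n^{-2q}\times
\begin{cases}
1,&c<k_c,\\
\log n,&c=k_c,\\
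n^{\gamma q},&c>k_c,\ s>q,\\
(n^s/\log^2n)^\gamma,&c>k_c,\ s\le q.
\end{cases}
\]
\item[(c)] If $\beta\log(1/\Delta)\to\infty$, then $\cI=n^{-2q+\sigma+o(1)}$.
\item[(d)] If $\beta$ is fixed, then $\cI\asymp n^{-2q+\sigma}/\log n$ when $\beta q<\sigma$, and $\cI\asymp n^{-2q+\sigma}$ otherwise.
\end{itemize}
In each case $R_n\to0$ if and only if $n^{1-2p}\cI\to\infty$.
\end{corollary}

By (c), the strong-budget boundary is reached by entropy fractions tending to zero, provided $\beta\gg1/\log n$. The corollary also decides what happens on the boundary. In (b), detection on it is possible only at $c=k_c$. In (d), the risk on it tends to one when $\beta q<\sigma$.

\section{Optimality of tests based on sum statistics}\label{sec:sums}

Throughout this section, Assumptions~\ref{ass:key} and~\ref{ass:part} hold and all of $\varepsilon,\Delta,\beta,m$ may depend on $n$. A test is \emph{consistent} if its total worst-case error tends to zero.

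\subsection{The report's statistic}

\begin{theorem}\label{thm:sum}
\begin{itemize}
\item[(a)] If $a_n\to\infty$ and $n\varepsilon^2\Delta^2\min(k,1)/a_n^2\to\infty$, then $\ind\{T_n^{\tg}>n+a_n\sqrt n\}$ is consistent. In particular, if $M$ is bounded or $\limsup k<k_c$, a threshold on $T_n^{\tg}$ is consistent whenever any test is.
\item[(b)] If $\sqrt n\,\varepsilon\Delta\{1+\min(k,L)\}\to0$, there are alternatives $\Pp_1\in\cH_1$ such that every real sequence $c_n$ satisfies
\[
\Pp_0(T_n^{\tg}>c_n)+\Pp_1(T_n^{\tg}\le c_n)\to1.
\]
\item[(c)] If $M\to\infty$ and $\liminf k\ge k_c$, then $\cI/[\Delta\{1+\min(k,L)\}]^2\to\infty$. If also $n\cI\to\infty$, there are thus edit levels $\varepsilon$ at which $R_n^Y\to0$ and the conclusion of (b) holds.
\end{itemize}
\end{theorem}

\subsection{A sum statistic for every regime}
The failure in Theorem~\ref{thm:sum}(c) comes from the choice of score. \citet{lattimore} introduced a truncated inverse square root of the $p$-value for the Gumbel-max watermark. We use a variant that does not depend on $n$:
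\[
h_\star(y)=\frac{(1-y)^{-1/2}}{3-\log(1-y)},\qquad\int_0^1h_\star^2=\frac13.
\]

\begin{theorem}\label{thm:star}
If $a_n\to\infty$ and $n\varepsilon^2\cI/(a_nL)^2\to\infty$, then the test that rejects when
\[
\sum_{t=1}^nh_\star(Y_t)>n\int_0^1h_\star+a_n\sqrt n
\]
is consistent.
\end{theorem}

With $a_n=\log n$ this test uses none of $\varepsilon,\Delta,\beta,m$. It is consistent strictly inside every detectable region of Corollary~\ref{cor:phase}.

\section{Discussion}
Whether \tg\ benefits from many columns is decided by the budget per unit of rare mass. Below $k_c$, two columns and the report's statistic are already optimal up to constants. Above $k_c$, further columns give a polynomial gain, and a heavier-tailed score is needed to collect it.

Our constants depend on $B$, so the full-vocabulary configuration with a growing vocabulary is not covered. We analyze the exact solution of \eqref{eq:ot} with fresh keyed variables, whereas the implementation stops after a few Sinkhorn iterations. Finally, the lower bound uses the detector's ignorance of which token was the likely one. It does not apply to a detector that can evaluate the model.

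\section*{AI usage statement}
This paper, including its proofs, was prepared by an AI system.

\begin{thebibliography}{99}\small
\bibitem[Aaronson(2023)]{aaronson} S. Aaronson. Watermarking of large language models. Talk, Simons Institute, 2023.
\bibitem[Ben Arous et~al.(2005)]{bbm} G. Ben Arous, L. V. Bogachev and S. A. Molchanov. Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields} 132:579--612, 2005.
\bibitem[Bhattacharyya and Bonnerjee(2026)]{bb} S. Bhattacharyya and S. Bonnerjee. textGrain watermarking is harder to detect: can sum-tests still do it optimally? arXiv:2610.17655, 2026.
\bibitem[Cuturi(2013)]{cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem[Donoho and Jin(2004)]{donoho} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32:962--994, 2004.
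\bibitem[Gloaguen et~al.(2026)]{gloaguen} T. Gloaguen, R. Staab, N. Jovanovi\'c and M. Vechev. A unified framework for LLM watermarks. arXiv:2602.06754, 2026.
\bibitem[Kirchenbauer et~al.(2023)]{kirchenbauer} J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers and T. Goldstein. A watermark for large language models. \emph{ICML}, 2023.
\bibitem[Lattimore(2026)]{lattimore} T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
\bibitem[Li et~al.(2025)]{li2025} X. Li, F. Ruan, H. Wang, Q. Long and W. J. Su. A statistical framework of watermarks for large language models: pivot, detection efficiency and optimal rules. \emph{Ann. Statist.} 53:322--351, 2025.
\bibitem[Li et~al.(2026a)]{li2026robust} X. Li, F. Ruan, H. Wang, Q. Long and W. J. Su. Robust detection of watermarks for large language models under human edits. \emph{J. R. Stat. Soc. Ser. B}, 2026.
\bibitem[Li et~al.(2026b)]{textgrain} X. Li et al. textGrain: entropy-calibrated watermarking for language model text. arXiv:2612.12290, 2026.
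\bibitem[Tsur et~al.(2025)]{tsur} D. Tsur et al. HeavyWater and SimplexWater: distortion-free LLM watermarks for low-entropy distributions. \emph{NeurIPS}, 2025.
\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wellner(1978)]{wellner} J. A. Wellner. Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete} 45:73--88, 1978.
\bibitem[Xie et~al.(2025)]{xie} Y. Xie, X. Li, T. Mallick, W. J. Su and R. Zhang. Debiasing watermarks for large language models via maximal coupling. \emph{J. Amer. Statist. Assoc.}, 2025.
\end{thebibliography}

\appendix
\section{Related Literature}
On the design side, \tg\ follows the transport-based watermarks of \citet{tsur}. \citet{gloaguen} study the trade-off between power, quality and diversity for a broad family of schemes.

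On the detection side, pivots were formalized by \citet{li2025}. The edit model, in the tradition of \citet{donoho}, is due to \citet{li2026robust}. They obtained the boundary $2p+q=1$ for Gumbel-max, and \citet{xie} obtained it for maximal coupling. The closest work is \citet{bb}, whose model and questions we take over. They also propose an adaptive scan and study exact error exponents at a fixed alternative, which we do not treat. None of their theorems is used in our proofs. Randomizing the identity of the likely token to obtain a lower bound for model-agnostic detectors is a device used by \citet{lattimore}.

The values $\lambda=1/2$ and $\lambda=1$ are analogues of the two critical points for sums of random exponentials in \citet{bbm}. In our problem the temperature is itself random, since it is chosen to exhaust the budget for the realized table.

\section{Preliminaries for the proofs}\label{app:prelim}

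\subsection{The information function}
A difference $D$ of two independent standard Gumbel variables is logistic, with $S(z)=\Pp(D>z)=(1+e^z)^{-1}\le e^{-z}$. For $z\ge0$ we have $S(z)\ge e^{-z}/2$, and the density of $D$ lies in $[e^{-z}/4,e^{-z}]$. For $0<\mu<1$,
\[
A(\mu):=\E e^{\mu D}=\frac{\pi\mu}{\sin(\pi\mu)},\qquad
K(\mu)=\frac{\mu A'(\mu)}{A(\mu)}-\log A(\mu)=\sum_{i\ge1}\Bigl(2-\frac1i\Bigr)\zeta(2i)\mu^{2i},
\]
where $\zeta$ is here Riemann's function. So $K$ is convex. With $\theta=1/(1-\lambda)$,
\begin{equation}\label{eq:Kfacts}
A(\mu)\asymp\frac1{1-\mu},\qquad\frac{\mu A'(\mu)}{A(\mu)}\lesssim\frac1{1-\mu},\qquad K'(\mu)\asymp\frac{\mu}{(1-\mu)^2},\qquad\theta\asymp1+k.
\end{equation}
We have $1\le M/\max(1,L)^2\le M_*\le M$, and $\Phi(Cx)\le C\Phi(x)$ for $C,x\ge1$. Put $\cI_0=\Delta^2\min(k,1)$ and $\xi=\theta/L$, and note that $\xi\ge1/L$. The following are read off from \eqref{eq:I}, with constants depending on the stated bounds.
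\begin{itemize}
\item[(I1)] If $M$ is bounded or $\lambda\le\lambda_0<1/2$, then $\cI\asymp\cI_0$.
\item[(I2)] If $\lambda\ge\lambda_0>0$ and $k\le L/2$, then $M_*\asymp\min(m\xi^2,1/\Delta)$ and $\cI\asymp\Delta^2\Phi(M_*)/\theta$.
\item[(I3)] If $k\ge cL$, then $\cI\asymp\Delta^2M/\{1+(L-k)_+\}$.
\end{itemize}
For (I3), note that $M_*\asymp M$ and $1/\lambda-1\lesssim1/L$, so $\Phi(M_*)\asymp M$. By \eqref{eq:Kfacts}, $\xi\le c_0$ with $c_0$ small implies $k\le L/2$, while $\xi>c_0$ implies $k\gtrsim L$ once $M$ is large.

\subsection{The transport plan}
Fix the partition and omit blocks of mass zero. Write $p_b$ for the block masses and $\kappa>0$ for the right side of the constraint in \eqref{eq:ot}. Let $\av x=m^{-1}\sum_jx_j$, and set
\[
r_{bj}=m\bm\pi(b,j),\qquad\rho_{bj}=r_{bj}/p_b,\qquad D_{bj}=Z_{bj}-Z_{1j}.
\]
The marginal constraints are $\av{\rho_b}=1$ and $\sum_br_{bj}=1$. The entropy constraint is $\cK(\rho):=\sum_bp_b\av{\rho_b\log\rho_b}\le\kappa$, and every term in this sum is nonnegative. We also use the convex function $\psi(x)=x\log x-x+1\ge(x-1)^2/\{2\max(x,1)\}$, for which $\av{\psi(\rho_b)}=\av{\rho_b\log\rho_b}$.

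For $\ell\ge0$, let $\rho^\ell$ maximize $\ell\sum_bp_b\av{\rho_bZ_b}-\cK(\rho)$ under the marginal constraints. By strict concavity it is unique and continuous in $\ell$. Its entries are positive, and the Lagrange conditions give the usual Gibbs form \citep{cuturi}
\begin{equation}\label{eq:gibbs}
r_{bj}=a_b\,e^{\ell D_{bj}}\,r_{1j}\qquad(b\ge2)
\end{equation}
for some $a_b>0$. Comparing the objectives at two values of $\ell$ shows that $\cK(\rho^\ell)$ is nondecreasing. Call $\ell$ \emph{admissible} if $\cK(\rho^\ell)\le\kappa$, and let $\hat\ell\in(0,\infty]$ be the supremum of the admissible values.

\begin{lemma}\label{lem:structure}
Almost surely, the solution of \eqref{eq:ot} is unique and equals $\rho=\lim_{\ell\uparrow\hat\ell}\rho^\ell$. It depends on $Z$ only through the $D_{bj}$ and is equivariant under permutations of the columns. Moreover, $\rho_{bj}$ is nondecreasing in $Z_{bj}$.
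\end{lemma}

\begin{proof}
If $\hat\ell<\infty$, then $\cK(\rho^{\hat\ell})=\kappa$. Any feasible plan with at least the same linear objective also maximizes the penalized objective, so it equals $\rho^{\hat\ell}$. If $\hat\ell=\infty$, every limit point of $\rho^\ell$ is feasible and maximizes the linear objective over the transport polytope. That maximizer is almost surely unique, because distinct vertices almost surely have distinct values.

The invariances are those of the problem. Finally, solutions $\bm\pi,\bm\pi'$ for tables $Z,Z'$ satisfy $\sum_{b,j}(\bm\pi-\bm\pi')(b,j)(Z_{bj}-Z'_{bj})\ge0$, which gives the monotonicity.
\end{proof}

By column symmetry, $\E\rho_{b1}=1$. Given $g$, the pivot has density $\sum_bp_b\E[\rho_{b1}\mid F_G(Z_{b1})=y]\le B$. The selected entry $X=Z_{g(W),J}$ has excess tail
\begin{equation}\label{eq:excess}
\cE_g(z):=\Pp(X>z\mid g)-\{1-F_G(z)\}=\sum_bp_b\,\E[(\rho_{b1}-1)\ind\{Z_{b1}>z\}].
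\end{equation}
Each term is nonnegative by the monotonicity in Lemma~\ref{lem:structure}. Let $\cE=\E_g\cE_g$. If $h$ is nondecreasing, locally absolutely continuous and integrable under the Gumbel law, the watermark raises the mean of $h(X)$ by $\int h'\cE$.

Finally, the variables $e^{-Z_{b1}}$ are independent and exponential. Hence
\begin{equation}\label{eq:gamma}
\Gamma:=\sum_{b=1}^Be^{-Z_{b1}}\sim\mathrm{Gamma}(B,1)\quad\text{is independent of }(D_{bj})_{b,j}\text{ and of }\rho.
\end{equation}

\section{An upper bound on the information}\label{app:upper}

\begin{proposition}\label{prop:var}
Suppose the block masses are $(p_1,p_2)=(1-\Delta,\Delta)$ and $\kappa=k\Delta$. Then $\Delta^2\E(\rho_{21}-1)^2\le C\cI$ for an absolute constant $C$.
\end{proposition}

Since $p_1(\rho_{11}-1)=-\Delta(\rho_{21}-1)$, Jensen's inequality shows that the pivot density $f$ then satisfies
\begin{equation}\label{eq:twoblockchi}
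\chi^2(f)\le4\Delta^2\E(\rho_{21}-1)^2.
\end{equation}

In the rest of this section we write $\rho_j=\rho_{2j}$ and $D_j=D_{2j}$. The $D_j$ are independent and logistic, $\rho_j\le M$, and $\av{\rho\log\rho}\le k$. For an event $G$ that is symmetric in the columns,
\begin{equation}\label{eq:bad}
\E[(\rho_1-1)^2\ind_{G^c}]=\E[\av{(\rho-1)^2}\ind_{G^c}]\le M\min(1,2k)\,\Pp(G^c).
\end{equation}
For finite $\ell$, \eqref{eq:gibbs} gives $\rho_j^\ell=\rho(D_j)$, where $\Delta\rho(z)=a_2e^{\ell z}/(1+a_2e^{\ell z})$. This function is increasing and log-concave, with $(\log\rho)'=\ell(1-\Delta\rho)\le\ell$. Since $\av\rho=1$,
\begin{equation}\label{eq:mass}
\rho(z)\le1/\av{e^{-\mu(z-D)_+}}\qquad\text{for all }\mu\ge\ell.
\end{equation}

Let $\hat S(z)=\av{\ind\{D>z\}}$. For $z_0\ge0$ and $0<\eta\le1/2$, define
\[
G(z_0,\eta)=\{|\hat S(z)/S(z)-1|\le\eta\text{ for all }z\le z_0\}.
\]
The ratio $\hat S/S$ is a martingale in $z$. Doob's inequality and the binomial Chernoff bound give the classical estimate \citep[cf.][]{wellner}
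\begin{equation}\label{eq:ratio}
\Pp\{G(z_0,\eta)^c\}\le2\exp\{-mS(z_0)\eta^2/3\}.
\end{equation}
On $G(z_0,\eta)$ we have $\rho(z_0)\le1/\hat S(z_0)\le4e^{z_0}$. Also, if $\varphi$ is absolutely continuous, vanishes at $-\infty$ and is constant on $[z_0,\infty)$, then on this event
\begin{equation}\label{eq:bv}
|\av{\varphi(D)}-\E\varphi(D)|\le\eta\int_{-\infty}^{z_0}|\varphi'|S.
\end{equation}

\begin{lemma}[Cost of one column]\label{lem:cost}
Let $\ell<\infty$ be admissible, $0<\mu\le\ell\{1-\Delta\rho(z_0)\}$, $u\ge0$, and $\bar D_j=\min(D_j,z_0)$. Then
\[
k\ge\frac{\av{\mu\bar De^{\mu\bar D}}}{\av{e^{\mu\bar D}}}+\frac{u\rho_1^\ell}{m}-\log\Bigl(\av{e^{\mu\bar D}}+\frac{(e^u-1)e^{\mu z_0}}{m}\Bigr).
\]
\end{lemma}

\begin{proof}
Apply the variational inequality $\av{\rho\log\rho}\ge\av{\rho\varphi}-\log\av{e^\varphi}$ to $\rho=\rho^\ell$ and $\varphi_j=\mu\bar D_j+u\ind\{j=1\}$. The function $\rho(z)e^{-\mu\min(z,z_0)}$ is nondecreasing by the condition on $\mu$. Chebyshev's association inequality, under weights proportional to $e^{\mu\bar D_j}$, therefore gives $\av{\rho\bar D}\ge\av{\bar De^{\mu\bar D}}/\av{e^{\mu\bar D}}$.
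\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
For bounded $M$, use \eqref{eq:bad} with $G=\emptyset$ and (I1). So let $M$ be large. We distinguish three cases, choosing a small constant $k_0$ in the first and then a small constant $c_0$ in the second.

\medskip\noindent\emph{Case 1: $k\le k_0$.}
On $G=G(1,1/20)$, at least $m/5$ of the $D_j$ exceed $1$ and at least $m/5$ are at most $-1$. For admissible $\ell$, Pinsker's inequality gives $\av{|\rho^\ell-1|}\le\sqrt{2k}$. Hence $\rho(1)\le1+5\sqrt{2k}$ and $\rho(-1)\ge1-5\sqrt{2k}$. By monotonicity and log-concavity,
\[
\rho(z)\le\exp\{C\sqrt k\,(1+|z|)\}\qquad\text{for all }z.
\]
This bound persists as $\ell\uparrow\hat\ell$. For small $k_0$ it gives $\E[(\rho_1-1)_+^2\ind_G]\lesssim k$. Also $\E(1-\rho_1)_+^2\le2\E\psi(\rho_1)\le2k$. The event $G^c$ contributes $O(k)$ by \eqref{eq:bad} and \eqref{eq:ratio}. Now use (I1).

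\medskip\noindent\emph{Case 2: $k>k_0$ and $\xi\le c_0$.}
Here $\lambda$ is bounded away from zero. Take $z_0=L/2$, $\eta=e^{-L/8}$ and $G=G(z_0,\eta)$. Then $M\Pp(G^c)\lesssim1$. Put $\mu_1=1-1/(2\theta)$. On $G$, for all $0<\mu\le\mu_1$,
\begin{equation}\label{eq:moments}
\frac{\av{e^{\mu\bar D}}}{A(\mu)}=1+O(\xi^2),\qquad
\frac{\av{\mu\bar De^{\mu\bar D}}}{A(\mu)}=\frac{\mu A'(\mu)}{A(\mu)}+O(L\xi^2).
\end{equation}
Indeed, \eqref{eq:bv} bounds the sampling errors by $O(\eta)$ and $O(\eta L^2)$. The truncation errors are at most $A(\mu)^{-1}\int_{z_0}^\infty t^ie^{-(1-\mu)t}\dd t\lesssim L^ie^{-1/(4\xi)}$ for $i=0,1$. Both $\eta L$ and $e^{-1/(4\xi)}$ are $O(\xi^2)$.

Let $\ell>0$ be admissible and finite. We apply Lemma~\ref{lem:cost} with $u=L/4$ and $\mu=\min\{\mu_1,\ell(1-4e^{-L/2})\}$, which is allowed because $\Delta\rho(z_0)\le4e^{-L/2}$. Since $e^{u+z_0}/m\le e^{-L/4}\lesssim\xi^2$, \eqref{eq:moments} gives
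\[
K(\mu)+\frac{L\rho_1^\ell}{4m}\le K(\lambda)+CL\xi^2.
\]
By convexity, $K(\mu)-K(\lambda)\ge K'(\lambda)(\mu-\lambda)$, and $K'(\lambda)\asymp L^2\xi^2$. So $\mu\le\lambda+\{C-c\rho_1^\ell/(m\xi^2)\}/L$. We have $\mu_1-\lambda=1/(2L\xi)$, so for small $c_0$ this forces $\mu<\mu_1$. Thus $\hat\ell$ is finite on $G$, and after enlarging $C$,
\begin{equation}\label{eq:feedback}
\hat\ell\le\lambda+\frac{C-c\rho_1/(m\xi^2)}{L}\le\mu_1.
\end{equation}
From now on $\rho(\cdot)$ refers to $\ell=\hat\ell$. We bound $\Pp(\rho_1\ge x,G)$ in two ranges of $x$.

Let $4<x\le M^{3/4}$ and $\mu=\lambda+C/L$. By \eqref{eq:mass} and $\hat S(0)\ge1/4$, we have $\rho(z)\le4e^{\mu z_+}$. Hence $\Pp(\rho_1\ge x,G)\le(x/4)^{-1/\mu}\lesssim x^{-1/\lambda}$.

Let $M^{3/4}<x\le M$, and put $y=x/(m\xi^2)$ and $\mu=\lambda+(C-cy)/L$. If $\rho_1\ge x$ and $G$ holds, then $0<\hat\ell\le\mu\le\mu_1$. Also $D_1>z_0$, because $\rho(z_0)\le4M^{1/2}$. Then \eqref{eq:mass} and \eqref{eq:moments} give $x\le C'(1-\mu)e^{\mu D_1}$ for a constant $C'\ge1$. The number $V=\log[x/\{C'(1-\mu)\}]$ lies in $[L/2,2L]$, and $1-\mu\lesssim(1+y)/\theta$. By convexity of $1/\mu$,
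\[
D_1\ge\frac V\mu\ge\frac V\lambda+\frac{V(cy-C)}{L\lambda^2}\ge\frac{\log(x\theta)-\log(1+y)}{\lambda}+\frac{cy}2-O(1).
\]
Therefore $\Pp(\rho_1\ge x,G)\lesssim\theta^{-1}x^{-1/\lambda}e^{-c'y}$ for some $c'>0$.

Integrating $2x\,\Pp(\rho_1\ge x,G)$, and using that $x^{1-1/\lambda}$ decreases, we get
\[
\E\rho_1^2\lesssim\Phi(M^{3/4})+\frac1\theta\int_1^Mx^{1-1/\lambda}e^{-c'x/(m\xi^2)}\dd x\lesssim\Phi(M^{3/4})+\frac{\Phi(M_*)}{\theta}.
\]
The first term is at most a constant times the second. For $\lambda\le3/4$ this holds because $\theta\le4$ and $M^{3/4}\le M_*$. For $\lambda>3/4$ we have $\Phi(x)\asymp x^{2-1/\lambda}$, so $\Phi(M^{3/4})/\Phi(M_*)\lesssim(L^2e^{-L/4})^{2/3}\lesssim1/\theta$. Now use (I2).

\medskip\noindent\emph{Case 3: $\xi>c_0$.}
Put $d=L-k$. By (I3) and $\E\rho_1^2\le M$, it suffices to prove $\E\rho_1^2\lesssim M/d$ when $d$ exceeds a large constant. Take $z_0=L-d/2\ge L/2$ and $G=G(z_0,1/2)$. By \eqref{eq:ratio}, $\Pp(G^c)\lesssim1/d$.

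We first show that $\hat\ell\le1+C/d$ on $G$. Let $\mu=1+\alpha$ with $1/z_0\le\alpha\le1$, and let $V_j=(z_0-D_j)_+$. By \eqref{eq:bv} and the bounds on $S$,
\[
\av{e^{-\mu V}}\asymp e^{-z_0}/\alpha,\qquad\av{Ve^{-\mu V}}\lesssim e^{-z_0}/\alpha^2.
\]
Suppose that an admissible $\ell$ satisfies $\ell(1-4e^{-d/2})\ge\mu$. Then Lemma~\ref{lem:cost} with $u=0$ gives
\[
k\ge-\mu\frac{\av{Ve^{-\mu V}}}{\av{e^{-\mu V}}}-\log\av{e^{-\mu V}}\ge z_0-\frac{C'}\alpha=k+\frac d2-\frac{C'}\alpha,
\]
where we may take $C'\ge1$. This is false for $\alpha=4C'/d$, which proves the claim.

Now put $\mu=1+C/d$. Let $L/2\le z\le L+\log d$ and $z'=\min(z,z_0)$. For $t\in[z'-d/4,z']$ we have $0\le t\le z_0$ and $z-t\le2d$. So on $G$,
\[
\av{e^{-\mu(z-D)_+}}=\int_{-\infty}^z\mu e^{-\mu(z-t)}\hat S(t)\dd t\gtrsim e^{-z}\int_{z'-d/4}^{z'}e^{-C(z-t)/d}\dd t\gtrsim d\,e^{-z}.
\]
By \eqref{eq:mass}, monotonicity and $\rho_1\le M$, it follows that $\rho_1\lesssim\sqrt M/d+\min(e^{D_1}/d,M)$ on $G$. Since $\Pp(e^D>xd)\le1/(xd)$, the second moment of this bound is $O(M/d)$.
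\end{proof}

\section{Lower bounds on the signal}\label{app:signal}

In this section $(P,\beta')$ is any pair satisfying \eqref{eq:class}, and $\kappa=\beta'H(P)$. Label as block $1$ the block containing a most likely token, and let $\delta=1-p_1\le\Delta(P)\le1/2$. Assumption~\ref{ass:part} gives $\E\delta\ge\vartheta\Delta(P)$, so
\begin{equation}\label{eq:goodg}
\Pp(\delta\ge\vartheta\Delta/2)\ge\vartheta/2.
\end{equation}
We have $H(P)\ge\HH(\Delta(P))$. The function $\HH(x)/x$ is decreasing, and $0\le\HH(x)/x-\log(1/x)\le1$. Also $\beta\le\min(1,k/L)$. Consequently
\begin{equation}\label{eq:budget}
\kappa\ge k\Delta,\qquad\frac\kappa\delta\ge\frac{\beta\HH(2\Delta)}{2\Delta}\ge k-2\min(1,k/L).
\end{equation}

\subsection{Signal in the bulk}

\begin{lemma}\label{lem:bulk}
For every $m\ge2$, $\int_0^1h_\circ(f_{P,\beta'}-1)\gtrsim\sqrt{\cI_0}$.
\end{lemma}

\begin{proof}
Fix $g$ with $\delta>0$, and put $\tau=\min\{1,\sqrt{\kappa/(2\delta)}\}$. Group the columns in pairs, leaving out at most one. For $b\ge2$, let $s_{bj}=\operatorname{sign}(Z_{bj}-Z_{bj'})$ if $j$ is paired with $j'$, and $s_{bj}=0$ if $j$ is unpaired. The plan
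\[
\tilde\rho_{bj}=1+\tau s_{bj}\quad(b\ge2),\qquad\tilde\rho_{1j}=1-\frac\tau{p_1}\sum_{b\ge2}p_bs_{bj}
\]
is nonnegative and has the right marginals. It is feasible, since $\cK(\tilde\rho)\le\sum_bp_b\av{(\tilde\rho_b-1)^2}\le2\delta\tau^2\le\kappa$. The signs are independent of the first row, and $\E s_{bj}Z_{bj}=\E|D|/2$ for paired $j$. So the expected objective of $\tilde\rho$ exceeds the Gumbel mean by at least $c\delta\tau$. By optimality, $\int\cE_g\ge c\delta\tau$.

Next we discard the far left tail. Pinsker's inequality gives $\sum_{b\ge2}p_b\av{|\rho_b-1|}\le2\delta\tau$, and the column constraints give the same bound for $p_1\av{|\rho_1-1|}$. If $Z_{b1}\le z$, then $\Gamma\ge e^{-z}$. By \eqref{eq:excess} and \eqref{eq:gamma},
\[
\cE_g(z)=\sum_bp_b\E[(1-\rho_{b1})\ind\{Z_{b1}\le z\}]\le4\delta\tau\,\Pp(\Gamma\ge e^{-z}).
\]
So $\int_{-C}^\infty\cE_g\ge c\delta\tau/2$ for some $C=C(B)$. The derivative of $h_\circ\circ F_G$ equals $e^{-z}/\{\exp(e^{-z})-1\}$, which is positive and increasing. Hence, given $g$, the mean of $h_\circ(Y)$ rises by $\gtrsim\delta\tau$. Average over $g$, using \eqref{eq:goodg} and \eqref{eq:budget}.
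\end{proof}

\subsection{Signal in the upper tail}

\begin{proposition}\label{prop:tail}
There is $M_0=M_0(B,\vartheta)$ such that the following holds when $M\ge M_0$ and $\lambda\ge1/3$. There are an interval $\cJ\subset[0,6L]$ of length at least $1$ and a function $\omega(z)=\omega_0e^{\nu z}$ with $\nu\in[1/3,1]$, both independent of $(P,\beta')$, such that
\[
0<\omega\le1\ \text{ and }\ \cE(z)\gtrsim\omega(z)e^{-z}\quad\text{on }\cJ,
\qquad\int_\cJ\omega(z)^2e^{-z}\dd z\asymp\cI.
\]
\end{proposition}

By \eqref{eq:goodg} and $\cE_g\ge0$, it suffices to bound $\cE_g$ for a fixed $g$ with $\delta\ge\vartheta\Delta/2$. Label the heaviest remaining block as block $2$. Then $p_2\ge\delta/B$, so $p_2\asymp\delta\asymp\Delta$, and $\delta\le2/M$. Throughout, $M$ is large. Put $U_j=1-r_{1j}$, so that $\av U=\delta$. For $z\ge0$ define
\[
\cT_j(z)=\{z<D_{2j}\le z+1,\ D_{bj}\le0\text{ for all }b\ge3\},
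\qquad\Lambda_\ell(z)=\E e^{-\ell(z-D)_+}.
\]
Requiring $Z_{1j}\in[0,1]$ and $Z_{bj}\le0$ for $b\ge3$ shows that $\Pp\{\cT_j(z)\}\gtrsim e^{-z}$. Direct integration gives
\begin{equation}\label{eq:Lambda}
\Lambda_\ell(z)\le A(\ell)e^{-\ell z}\quad(\ell<1),\qquad\Lambda_\ell(z)\le\frac{\ell e^{-z}}{\ell-1}\quad(\ell>1).
\end{equation}
The first lemma turns a lower bound on $\hat\ell$ into tail mass. The next two supply such lower bounds.

\begin{lemma}\label{lem:temp2tail}
If $z\ge0$, $\ell>0$ and $\Pp\{\hat\ell\ge\ell\mid\cT_1(z)\}\ge1/2$, then
\[
\E[\rho_{21}\ind\{Z_{21}>z\}]\gtrsim e^{-z}\min\{M,1/\Lambda_\ell(z)\}.
\]
\end{lemma}

\begin{proof}
Let $\hat\Lambda=\av{e^{-\ell(z-D_2)_+}}$. Let $G$ be the event that $\hat\ell\ge\ell$, that $\hat\Lambda\le1/m+8\Lambda_\ell(z)$, and that each row $b\ge3$ has at least $m/4$ entries $D_{bj}\ge0$. This event is symmetric in the columns. Conditioning on $\cT_1(z)$ affects only the first column, so Markov's and Hoeffding's inequalities give $\Pp\{G\mid\cT_1(z)\}\ge1/4$.

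Work on $G$ with the plan $\rho^{\ell'}$, for any finite $\ell'\ge\ell$. Since $\av U<1/8$, fewer than $m/4$ columns have $r_{1j}<1/2$. Thus each row $b\ge3$ has a column with $D_{bj}\ge0$ and $r_{bj}\le r_{1j}$, and \eqref{eq:gibbs} gives $a_b\le1$.

Put $w=a_2e^{\ell'z}$. If $\cT_j(z)$ holds, then $r_{bj}\le r_{1j}$ for $b\ge3$ and $r_{2j}\ge wr_{1j}$. Hence $r_{2j}\ge\min(w,1)/B$. Let $\tau=\av{\rho_2\ind\{D_2>z\}}$, and let $\hat\nu\le\hat\Lambda$ be the fraction of columns for which $\cT_j(z)$ holds. By \eqref{eq:gibbs}, $1-\tau\le w\hat\Lambda/p_2$. So either $\tau\ge1/2\ge\hat\nu/(2\hat\Lambda)$, or $w/p_2\ge1/(2\hat\Lambda)$. In both cases
\[
\tau\ge\frac{\hat\nu}B\min\Bigl\{\frac1{2\hat\Lambda},\frac1{p_2}\Bigr\}\gtrsim\hat\nu\min\{M,1/\Lambda_\ell(z)\}.
\]
The bound holds for the solution $\rho$ as well, by taking $\ell'=\hat\ell$ or $\ell'\to\infty$. By symmetry, $\E[\hat\nu\ind_G]=\Pp\{G\cap\cT_1(z)\}\gtrsim e^{-z}$ and $\E\tau=\E[\rho_{21}\ind\{D_{21}>z\}]$.

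Finally, $\Gamma\le1$ implies $Z_{11}\ge0$, and hence $Z_{21}\ge D_{21}$. By \eqref{eq:gamma}, $\E[\rho_{21}\ind\{Z_{21}>z\}]\ge\Pp(\Gamma\le1)\E\tau$.
\end{proof}

\begin{lemma}[Moderate budgets]\label{lem:moderate}
There are constants $C_1,c_0>0$ such that the following holds. If $\lambda\ge1/3$, $\xi\le c_0$, $\ell=\lambda-C_1/L$, $z\ge0$ and $e^{\lambda z}\le\theta M_*$, then $\Pp\{\hat\ell\ge\ell\mid\cT_1(z)\}\ge1/2$.
\end{lemma}

\begin{proof}
We take $c_0\le1/C_1$ small and $M$ large, so that $\ell\ge1/4$ and $1/\theta\le1-\ell\le2/\theta$. The implied constants below do not depend on $C_1$. Consider the plan $\rho^\ell$ and put $v_{bj}=e^{\ell D_{bj}}/A(\ell)$ for $b\ge2$. Unconditionally, $\E v_{bj}=1$ and $\E v_{bj}\log v_{bj}=K(\ell)$. We claim that, with probability at least $1/2$ given $\cT_1(z)$, every $b\ge2$ satisfies
\begin{equation}\label{eq:lln}
|\av{v_b}-1|+\av{v_bU}\lesssim\xi^2,\qquad|\av{v_b\log v_b}-K(\ell)|\lesssim L\xi^2.
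\end{equation}
We split each average into three parts.
\begin{itemize}
\item In column $1$, $v_{b1}\lesssim M_*\le M$, and $M_*\lesssim m\xi^2$. This column contributes $O(\xi^2)$ to $\av{v_b}$ and $\av{v_bU}$, and $O(L\xi^2)$ to $\av{v_b\log v_b}$.
\item The other columns with $D_{bj}>L/4$ contribute in expectation at most $Ce^{-1/(4\xi)}\lesssim\xi^2$ to $\av{v_b}$ and $\av{v_bU}$, and at most $CLe^{-1/(4\xi)}\lesssim L\xi^2$ to $\av{v_b|\log v_b|}$.
\item In the remaining columns $v_{bj}\le e^{L/4}$. Their contributions to $\av{v_b}$ and $\av{v_b\log v_b}$ have standard deviation $O(Le^{L/4}/\sqrt m)=O(\xi^2)$. Their contribution to $\av{v_bU}$ is at most $e^{L/4}\delta=O(\xi^2)$.
\end{itemize}
Markov's inequality and a union bound over $b$ prove \eqref{eq:lln}.

On this event, \eqref{eq:gibbs} reads $\rho_{bj}=\tilde a_bv_{bj}(1-U_j)$, with $\tilde a_b=1/\av{v_b(1-U)}=1+O(\xi^2)$. Convexity gives $\psi((1-U)x)\le\psi(x)+U$. Since $K(\ell)\lesssim L$ and $\delta\lesssim\xi^2$,
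\[
\av{\rho_b\log\rho_b}\le\av{\psi(\tilde a_bv_b)}+\delta=K(\ell)+O(L\xi^2)\qquad(b\ge2).
\]
For the first row,
\[
p_1\av{\rho_1\log\rho_1}\le\av{(U-\delta)^2}/p_1\le2\av{U^2}=2\sum_{b\ge2}p_b\av{\rho_bU}\lesssim\delta\xi^2.
\]
Thus $\cK(\rho^\ell)/\delta\le K(\ell)+CL\xi^2$. By convexity and \eqref{eq:Kfacts}, $K(\ell)\le k-K'(\ell)C_1/L\le k-cC_1L\xi^2$. By \eqref{eq:budget}, $\kappa/\delta\ge k-CL\xi^2$. So $\ell$ is admissible once $C_1$ is large enough.
\end{proof}

\begin{lemma}[Budgets near saturation]\label{lem:saturated}
There is a constant $c_1\in(0,1)$ such that the following holds. Let $d=1+(L-k)_+\le c_1L/2$, $\alpha=c_1/d$, $\ell=1+\alpha$ and $z_*=\log(M/\alpha)$. Then $\Pp\{\hat\ell\ge\ell\mid\cT_1(z)\}\ge1/2$ for $0\le z\le z_*$.
\end{lemma}

\begin{proof}
All probabilities are conditional on $\cT_1(z)$, and we consider the plan $\rho^\ell$. For $b\ge2$ put $M_b=2\Delta M/p_b$. Then $M_b\ge M$, $\rho_{bj}\le\min(m,1/p_b)\le M_b$, and $M_2\lesssim M$.

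Let $z_2=z_*+C_2$ and $u_j=Me^{\ell(D_{2j}-z_2)}$. By \eqref{eq:gibbs}, $\rho_{2j}=\tilde au_j(1-U_j)$ for some $\tilde a>0$. If $\tilde a<1$, then
\[
1=\av{\rho_2}\le\av{\min(u,M_2)}\lesssim M\av{e^{-\ell(z_2-D_2)_+}}.
\]
By \eqref{eq:Lambda} and $D_{21}\le z_*+1$, the right side has expectation $O(e^{-C_2})$. Fix $C_2$, independently of $c_1$, so that $\tilde a\ge1$ with probability at least $3/4$.

Let $z_1=L-1/\alpha\ge1/\alpha$ and $w_j=e^{\ell(D_{2j}-z_1)}\ind\{D_{2j}\le z_1\}\in[0,1]$. For $j\ge2$,
\[
\bar w:=\E w_j\ge\frac14\int_0^{z_1}e^{\ell(t-z_1)-t}\dd t\ge\frac{e^{-z_1}}{8\alpha}\ge\frac1{8c_1M}.
\]
For small $c_1$ we have $\delta\le\bar w/4$, and Chebyshev's inequality gives $\av w\ge\bar w/2$ with probability at least $3/4$. In that case $\av{w(1-U)}\ge\av w-\delta\ge\bar w/4$.

Suppose both events hold, and put $\rho_j^-=Me^{\ell(z_1-z_2)}w_j(1-U_j)$. Then $\rho_j^-\le\rho_{2j}$ and $\rho_j^-\le Me^{-1/\alpha}$, while
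\[
\av{\rho^-}\ge\frac{Me^{-z_2}}{32\alpha}e^{-\alpha(z_2-z_1)}\ge\frac{e^{-2C_2-2}}{32}=:c_2.
\]
The function $x\log(eM_2/x)$ increases on $[0,M_2]$. Therefore
\[
\av{\rho_2\log\rho_2}=\log(eM_2)-\av{\rho_2\log(eM_2/\rho_2)}
\le\log(eM_2)-\av{\rho^-\log(eM_2/\rho^-)}\le\log(eM_2)-\frac{c_2}\alpha.
\]
For $b\ge3$ we use $\av{\rho_b\log\rho_b}\le\log M_b$. The first row contributes at most $p_1\log(1/p_1)\le\delta$. Since $\sum_{b\ge2}p_b\log(2\Delta/p_b)\le B\Delta\lesssim\delta$ and $p_2\ge\delta/B$,
\[
\cK(\rho^\ell)/\delta\le L+C-\frac{c_2d}{Bc_1}.
\]
By \eqref{eq:budget}, $\kappa/\delta\ge k-2\ge L-d-1$. As $d\ge1$, $\ell$ is admissible once $c_1$ is small enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Keeping only the term $b=2$ in \eqref{eq:excess} gives
\begin{equation}\label{eq:row2}
\cE_g(z)\ge p_2\bigl(\E[\rho_{21}\ind\{Z_{21}>z\}]-e^{-z}\bigr).
\end{equation}

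\emph{Suppose $\xi\le c_0$.} Let $z\ge0$ satisfy $x:=e^{\lambda z}/\theta\le M_*$. Then $z\le6L$. With $\ell$ as in Lemma~\ref{lem:moderate}, \eqref{eq:Lambda} gives $1/\Lambda_\ell(z)\gtrsim x$. By Lemma~\ref{lem:temp2tail} and \eqref{eq:row2}, there is a constant $x_0\ge1$ such that $\cE_g(z)\gtrsim\Delta xe^{-z}$ whenever $x\ge x_0$. Take $\omega(z)=\Delta e^{\lambda z}/\theta$ and $\cJ=\{z:x_0\le e^{\lambda z}/\theta\le M_*\}$. For large $M_0$ we have $M_*\ge ex_0$, so $\cJ$ has length at least $1$. Since $\theta^{-1/\lambda}=\theta^{-1}\theta^{-1/(\lambda\theta)}\asymp1/\theta$, (I2) gives
\[
\int_\cJ\omega^2e^{-z}\dd z=\frac{\Delta^2}{\lambda\theta^{1/\lambda}}\int_{x_0}^{M_*}x^{1-1/\lambda}\dd x\asymp\cI.
\]

\emph{Suppose $\xi>c_0$ and $d\le c_1L/2$.} In the notation of Lemma~\ref{lem:saturated}, take $\cJ=[z_*-1,z_*]$ and $\omega(z)=\Delta Me^{z-z_*}$. On $\cJ$ we have $1/\Lambda_\ell(z)\gtrsim M$, so $\cE_g(z)\gtrsim\Delta Me^{-z}$ for large $M_0$. Moreover $\int_\cJ\omega^2e^{-z}\asymp\Delta^2M\alpha\asymp\cI$ by (I3).

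\emph{Suppose $\xi>c_0$ and $d>c_1L/2$.} Then $\cI\asymp\Delta^2M/L$ by (I3). Lower $\beta$ until $\xi=c_0$. This preserves \eqref{eq:class}, and $\lambda\ge1/3$ still holds for large $M_0$. By (I3) it also preserves the order of $\cI$. The first case now applies.
\end{proof}

\section{Proofs of the main results}

\begin{lemma}\label{lem:score}
There is a function $h$ on $(0,1)$, independent of $(P,\beta')$, with $\int h=0$ and $\int h^2e^{|h|}\le C\cI$, such that $\int hf_{P,\beta'}\ge c\cI$ for every pair satisfying \eqref{eq:class}.
\end{lemma}

\begin{proof}
If $M<M_0$ or $\lambda<1/3$, take $h=\sqrt{\cI_0}\,(h_\circ-1)$. The claims follow from (I1), Lemma~\ref{lem:bulk} and $\sqrt{\cI_0}\le1/4$.

Otherwise let $\cJ=[z_-,z_+]$ and $\omega$ be as in Proposition~\ref{prop:tail}, and set $\tilde h(z)=\int_{\cJ\cap(-\infty,z]}\omega$. Then $0\le\tilde h(z)\le3\omega(\min(z,z_+))\le3$, and $\tilde h$ vanishes to the left of $z_-$. The Gumbel density is at most $e^{-z}$, so the null second moment of $\tilde h(X)$ is at most
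\[
9\int_\cJ\omega^2e^{-z}\dd z+9\omega(z_+)^2e^{-z_+}\lesssim\cI.
\]
The watermark raises its mean by $\int_\cJ\omega\cE\gtrsim\cI$. Let $h$ be $\tilde h\circ F_G^{-1}$ minus its null mean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:token}]
Lemma~\ref{lem:score} and the Cauchy--Schwarz inequality give $\chi^2(f_{P,\beta'})\gtrsim\cI$. For the converse, take $\beta'=\beta$ and let $P$ put masses $1-\Delta$ and $\Delta$ on two tokens. If $g$ does not separate them, the pivot is uniform. If it does, \eqref{eq:twoblockchi} and Proposition~\ref{prop:var} apply. Convexity of $\chi^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Take $h,c,C$ from Lemma~\ref{lem:score}, and reject when $\sum_th(Y_t)>cn\varepsilon\cI/2$. We use $e^x\le1+x+x^2e^{|x|}$ and the fact that the conditional density of $Y_t$ is at most $B$. For $0<u\le1$,
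\[
\E_0e^{u\varepsilon h(Y_t)}\le e^{Cu^2\varepsilon^2\cI},\qquad
\E_1[e^{-u\varepsilon h(Y_t)}\mid\cF_{t-1}]\le e^{-cu\varepsilon^2\cI+BCu^2\varepsilon^2\cI}.
\]
Take $u=\min\{1,c/(4BC)\}$. Iterated conditioning and Markov's inequality bound each error by $\exp(-cun\varepsilon^2\cI/4)$.

\emph{Lower bound.} Fix two tokens $w_0,w_1$. Let $\Pp_0\in\cH_0$ draw the $W_t$ independently and uniformly from them. For $\iota\in\{0,1\}^n$, let $\Pp_\iota\in\cH_1$ have $\beta_t=\beta$, let $P_t^0$ be uniform on $\{w_0,w_1\}$, and let $P_t$ give mass $1-\Delta$ to $w_{\iota_t}$ and mass $\Delta$ to the other token. The uniform mixture $\bar\Pp$ of the $\Pp_\iota$ makes the observations $(W_t,\zeta_t)$ independent and identically distributed.

Consider one position. If $g(w_0)=g(w_1)$, the likelihood ratio of $\bar\Pp$ to $\Pp_0$ is $1$. Otherwise let $\rho$ and $\rho'$ be the rare rows of the plans for $\iota_t=0$ and $\iota_t=1$. Then
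\[
\bar\Pp(W=w_1\mid\zeta)=\frac{1-\varepsilon}2+\frac\varepsilon2\{\Delta\rho_J+1-\Delta\rho'_J\},
\]
so the likelihood ratio is $1\pm\varepsilon\Delta(\rho_J-\rho'_J)$. Both $\rho_J$ and $\rho'_J$ have the law of $\rho_{21}$ in Proposition~\ref{prop:var}. The $\chi^2$-divergence of one complete observation is therefore at most $4\varepsilon^2\Delta^2\E(\rho_{21}-1)^2\le C\varepsilon^2\cI$. Hence $\KL(\bar\Pp\,\|\,\Pp_0)\le Cn\varepsilon^2\cI$.

Now $R_n\ge1-\mathrm{TV}(\bar\Pp,\Pp_0)$. The inequalities $1-\mathrm{TV}\ge\frac12e^{-\KL}$ and $\mathrm{TV}\le\sqrt{\KL/2}$ \citep[Chapter 2]{tsybakov} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
We have $L=\sigma\log n+O(1)$ and $k=\beta\{\log(1/\Delta)+O(1)\}$. Part (a) follows from (I1), and part (d) from (I3). In (b), $k=c+O(1/\log n)$, so $\lambda=K^{-1}(c)+O(1/\log n)$. Replacing $\lambda$ by $K^{-1}(c)$ thus changes $\Phi(M_*)$ by a bounded factor. Substituting $M_*\asymp\min(n^s/\log^2n,n^q)$ gives the four cases. In (c), $\lambda\to1$, $M_*=n^{\sigma+o(1)}$, and the denominator of \eqref{eq:I} is at most $1+L$. The last assertion is Theorem~\ref{thm:main}.
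\end{proof}

For the two remaining proofs we use the following observation. Let $h\in L^2(0,1)$ be fixed, and suppose that $\int h(f_{P,\beta'}-1)\ge\mu_n$ throughout the class. Under every hypothesis, the conditional second moment of $h(Y_t)$ is at most $B\int h^2$. By Chebyshev's inequality for martingales, the test $\ind\{\sum_th(Y_t)>n\int h+a_n\sqrt n\}$ satisfies
\begin{equation}\label{eq:cheb}
\text{total error}\le\frac{(1+B)\int h^2}{a_n^2}\qquad\text{whenever }\sqrt n\,\varepsilon\mu_n\ge2a_n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
(a) The first claim follows from Lemma~\ref{lem:bulk} and \eqref{eq:cheb}. For the second, combine (I1) with Theorem~\ref{thm:main} and let $a_n$ diverge slowly.

(b) Use the two-token NTP at every position, with $\beta_t=\beta$. The pivots are then independent and identically distributed. Given a separating partition, the watermarked density is $f=(1-\Delta)f_1+\Delta f_2$, where $f_b(y)=\E[\rho_{b1}\mid F_G(Z_{b1})=y]$. We have $(1-\Delta)f_1\le1$ and $\Delta f_2\le1$. Hence $f-1\le\Delta f_2$, $|f-1|\le1$ and $\int(f-1)^2\le2\Delta$.

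Jensen's inequality gives $\int f_2\log f_2\le\E\rho_{21}\log\rho_{21}\le\min(k,L)$. Since $\int e^{h_\circ/2}=2$, the variational inequality for relative entropy yields
\[
0\le\int h_\circ(f-1)\le\Delta\int h_\circ f_2\le2\Delta\{\min(k,L)+\log2\}.
\]
Under the edited alternative, $h_\circ(Y_t)$ therefore has mean $1+o(n^{-1/2})$, variance $1+O(\varepsilon\sqrt\Delta)+o(1)=1+o(1)$, and bounded third moment. By Lyapunov's theorem, $(T_n^{\tg}-n)/\sqrt n$ tends to $N(0,1)$ under both hypotheses. The distribution functions converge uniformly, which proves (b).

(c) Pass to a subsequence along which $k$ converges in $[k_c,\infty]$. If the limit is $k_c$, then $\lambda\to1/2$ and $M_*\to\infty$, so $\Phi(M_*)\to\infty$ by Fatou's lemma. The other factors in the ratio stay bounded away from $0$ and $\infty$. If the limit exceeds $k_c$, then $\Phi(M_*)\gtrsim(e^L/L^2)^c$ for some $c>0$, which dominates every power of $L$. For the last claim, choose $\varepsilon$ so that $n\varepsilon^2\cI$ diverges sufficiently slowly.
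\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
By \eqref{eq:cheb}, it suffices to show that $\int h_\star(f_{P,\beta'}-1)\gtrsim\sqrt\cI/L$. As a function of $u=h_\circ(y)$, the score is $e^{u/2}/(3+u)$. Its derivative is at least $e^{u/2}/\{6(3+u)\}\ge1/18$. Since $\cE\ge0$, Lemma~\ref{lem:bulk} gives a mean shift $\gtrsim\sqrt{\cI_0}$. By (I1), this settles the cases $M<M_0$ and $\lambda<1/3$.

Otherwise we use Proposition~\ref{prop:tail}. For $z\ge0$ we have $z\le h_\circ(F_G(z))\le z+1$ and $(h_\circ\circ F_G)'(z)\gtrsim1$. So $(h_\star\circ F_G)'(z)\gtrsim e^{z/2}/L$ on $\cJ$, and the mean shift is $\gtrsim L^{-1}\int_\cJ F$, where $F(z)=\omega(z)e^{-z/2}$. The function $F$ is an exponential with rate at most $1/2$ in absolute value, and $\cJ$ has length at least $1$. Hence $\sup_\cJ F\lesssim\int_\cJ F$, and $(\int_\cJ F)^2\gtrsim\int_\cJ F^2\asymp\cI$.
\end{proof}

\end{document}
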